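\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\symm}{\mathbb S}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\D}{\mathrm D}
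\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Shat}{\widehat S}
\newcommand{\Xbar}{\overline X}
\newcommand{\tnorm}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert#1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Undecidability of linear convergence of the primal--dual hybrid
gradient algorithm for semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual hybrid gradient (PDHG) method converges linearly on a
semidefinite program (SDP) if its limit is strictly complementary. This
hypothesis concerns the output of the method, and one would like to replace
it by a test on the data. We show that no exact test exists. For one fixed
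constraint map, no algorithm can decide from a rational right-hand side and
cost matrix whether PDHG started at the origin converges linearly, or whether
its limit is strictly complementary. This holds for strictly feasible SDPs
that have strictly complementary solutions. It holds for a whole ball of
starting points, for arbitrarily small stepsizes, and for ADMM. When the limit
is strictly complementary, no computable function of the data keeps the linear
rate factor away from one. These results follow from a simulation theorem: near
the boundary of the solution set of a suitable SDP, the direction of the PDHG
error follows any prescribed polynomial differential equation with rational
coefficients.
\end{abstract}

\section{Introduction}

Large semidefinite programs are increasingly solved by primal--dual
first-order methods. Such a method reaches high accuracy in reasonable time
only if it eventually converges linearly. This paper asks whether one can tell
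from the data of the problem that it will.

We work with the pair of SDPs
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize} & \inprod CX\\
\text{subject to} & \cA X=b,\ \ X\succeq0
\end{array}
\qquad\qquad
\begin{array}{ll}
\text{maximize} & b^\tran y\\
\text{subject to} & \cA^*y+S=C,\ \ S\succeq0,
\end{array}
\end{equation}
where $\cA\colon\symm^n\to\R^m$ is linear. The PDHG iteration
\cite{EZC10,CP11} with stepsizes $\tau,\sigma>0$ is
\begin{equation}\label{eq:pdhg}
X_{k+1}=\Pi\big(X_k-\tau(C-\cA^*y_k)\big),\qquad
y_{k+1}=y_k+\sigma\big(b-\cA(2X_{k+1}-X_k)\big),
\end{equation}
where $\Pi$ is the projection onto the positive semidefinite cone. The
alternating direction method of multipliers (ADMM) is the case
$\cA\cA^*=I$, $\tau\sigma=1$ \cite{OV20}.

On a solvable linear program (LP), PDHG always converges linearly \cite{LY24}.
Jiang \cite{Jia26} showed that this fails for SDP and proved two positive
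results. First, PDHG converges linearly with constants that are \emph{uniform}
over the starting points near a KKT point exactly when the KKT mapping is
metrically subregular there. Second, a PDHG sequence converges linearly if its
limit is strictly complementary. Kang, Jiang, and Yang \cite{KJY26} had proved
the second statement for ADMM.

Neither result predicts what a given run will do. An individual sequence may
converge linearly where metric subregularity fails, and the limit is not known
in advance when the solution is not unique. Which KKT point PDHG selects is
posed as an open problem in \cite[Section~9]{Jia26}, and the same gap is
pointed out in \cite[Remark~4]{KJY26} and \cite{DY26}. The natural goal is a
condition on the data that characterizes linear convergence of the run, or at
least an a priori bound on the rate when the limit is strictly complementary.
We prove that neither can be computable.

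\paragraph{Contributions.}
The paper has three main results.
\begin{itemize}
\item \textit{PDHG simulates polynomial differential equations.}
For every polynomial vector field with rational coefficients there is an SDP
on which a fixed rational function of the PDHG iterates follows that field in
a given cube. The simulated time is of order $\log k$, and the defect decays
exponentially in that time (Theorem~\ref{thm:sim}).

\item \textit{Linear convergence and selection are undecidable.}
For every recursively enumerable set $W\subseteq\N$ we construct a fixed $\cA$
and a computable sequence of rational data $(b_N,C_N)$. For large $N$, the SDP
is strictly feasible and has a strictly complementary solution. If $N\in W$,
PDHG converges linearly to a strictly complementary point from every starting
point of norm at most $N$. If $N\notin W$, it converges from all of these
points at the rate $\Theta(1/k)$, to a point that is not strictly
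complementary (Theorem~\ref{thm:main} and Corollary~\ref{cor:undec}). In
contrast, uniform local linear convergence is decidable.

\item \textit{There is no computable condition number.}
Among the instances whose limit is strictly complementary, no computable
function of the data bounds the constants in the linear convergence estimate.
Nor does one bound $1/(1-\rho_\star)$, where $\rho_\star$ is the rate factor
of \cite{Jia26} (Corollary~\ref{cor:nobound}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
states the known results that we use. Section~\ref{sec:sim} proves the
simulation theorem. Section~\ref{sec:dio} builds a polynomial vector field
that searches for solutions of a Diophantine equation. Section~\ref{sec:undec}
combines the two, and Section~\ref{sec:concl} lists open questions.

\section{Related work}\label{sec:related}

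\paragraph{Local linear convergence for SDP.}
Linear convergence of ADMM or PDHG is known under metric subregularity
\cite{HSZ18,Jia26} and under strict complementarity at the limit
\cite{KJY26,Jia26,DLY26}. For SDPs with compact solution sets and a strictly
complementary solution, Kang \cite{Kan26} characterizes when an error bound
holds around the whole solution set, and verifies it for a class of exact
Boolean moment relaxations. These conditions are sufficient for linear
convergence of a run. Our result shows that they cannot be completed to a
decidable condition that is also necessary.

\paragraph{Selection and slow dynamics.}
Ding and Yang \cite{DY26} change the geometry of PDHG so that it selects a
strictly complementary solution whenever one exists. Kang and Yang
\cite{KY26a,KY26b} study slow regions of the unmodified methods. The idea that
a second-order drift governs ADMM near a singular KKT point is due to
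\cite{KY26a}, where control of the approximation error is left open.
Section~\ref{sec:sim} solves an inverse problem for this drift and controls the
error along entire trajectories of the SDPs that we construct. The invariant
tube used for this purpose is adapted from \cite[Appendix~A]{Jia26}.

\paragraph{Hardness of predicting algorithms.}
Predicting the output of the simplex method \cite{FS15} and the behavior of
online gradient descent \cite{CRW19} is PSPACE-hard, and replicator dynamics in
general matrix games is Turing complete \cite{AFP23}. In our setting the
problem is convex, and the iteration is nonexpansive and always converges. We
are not aware of an earlier undecidability result for the convergence rate of
such a method on a fixed-size problem with rational data.

\paragraph{Computation by polynomial flows.}
Polynomial differential equations can simulate Turing machines \cite{GCB08},
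and their stability is undecidable \cite{Kor26,SLL26}. Embedding a general
class of flows in a particular equation is the strategy used in
\cite{Tao18,TdL22,CMP22} for the Euler equations. We also borrow three older
ideas: reduction to quadratic fields by adjoining monomials \cite{Ker81}, the
fact that descent--ascent flows can have attracting oscillations \cite{BM64},
and the search for integer roots along an oscillating curve \cite{Ric68}. The
versions needed here are proved below.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\D F$ for the
Jacobian of $F$, $E_{11}=e_1e_1^\tran$, and $\N=\{0,1,2,\ldots\}$. Linear
convergence means R-linear convergence. Differential relations for Lipschitz
curves are understood to hold almost everywhere.

The SDPs that we construct have block-diagonal data, and starting points are
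taken to have the same block structure. PDHG preserves this structure.

\subsection{Problem setting}\label{sec:setting}

Let $z=(X,y)$, and let $R$ be the PDHG map, so that $z_{k+1}=Rz_k$. With each
$z$ we associate
\[
S=C-\cA^*y,\qquad Z=X-\tau S,\qquad \Shat=\tau^{-1}\Pi(-Z).
\]
The next primal iterate is then $X^+=\Pi(Z)=Z+\tau\Shat$, and $X^+\Shat=0$. The
point $z$ is a \emph{KKT point} if $\cA X=b$, $X,S\succeq0$, and
$\inprod XS=0$. A KKT point is \emph{strictly complementary} if $X+S\succ0$,
or equivalently if $Z$ is nonsingular.

All our constraint maps satisfy $\cA\cA^*=I$, so the usual stepsize condition
is $\tau\sigma\le1$. Suppose $(X_k,y_k)$ is generated from the data $(b,C)$
with both stepsizes equal to $\sqrt{\tau\sigma}$, and put
$\omega=\sqrt{\sigma/\tau}$. Then $(X_k,\omega y_k)$ is generated from
$(b,\omega C)$ with stepsizes $(\tau,\sigma)$. Except in
Corollary~\ref{cor:undec}, we therefore assume
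\[
\tau=\sigma\in(0,1].
\]
When $\tau\sigma=1$, the matrices $Z_k$ satisfy the one-step form
\cite[Eq.~(4)]{KJY26} of ADMM with penalty parameter $\tau$. The all-zero
start of ADMM is $Z_0=0$, which corresponds to $z_0=(\tau C,0)$.

\subsection{Known results}

\begin{proposition}\label{prop:known}
Suppose $\cA\cA^*=I$, $\tau=\sigma\in(0,1]$, and \eqref{eq:sdp} has a KKT
point.
\begin{enumerate}[label=(\alph*)]
\item Every PDHG sequence converges to a KKT point $z_\infty$.
\item There is $L\ge1$, depending only on $\cA$ and $\tau$, such that
$\|R^kz-R^kz'\|\le L\|z-z'\|$ for all $k,z,z'$.
\item If $z_\infty$ is strictly complementary, the convergence is linear.
\end{enumerate}
\end{proposition}

Part (a) is proved in \cite{CP11,BCLN22}. Part (b) holds because $R$ is
nonexpansive in a seminorm that does not depend on $(b,C)$, and is Lipschitz
from this seminorm to the Euclidean norm \cite[Sections~3.3 and~4.2]{Jia26}.
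Part (c) is \cite[Theorem~5.4]{Jia26} for $\tau<1$, and
\cite[Proposition~4.2 and Corollary~5.5]{Jia26} for $\tau=1$.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich \cite{Mat93}]
\label{thm:dprm}
For every recursively enumerable set $W\subseteq\N$ there is
$P\in\mathbb Z[x_1,\ldots,x_\ell]$ such that $N\in W$ if and only if $P$ has
a root in $\N^\ell$ with first coordinate $N$.
\end{theorem}

\section{Simulation of polynomial differential equations}\label{sec:sim}

Let $Y$ be a polynomial vector field on $\R^d$ with rational coefficients, and
let $K=[-3,3]^d$.

\begin{definition}
Let $\chi_0\in[-2,2]^d$, $\rho\in(0,1)$, and $\gamma>0$. A
\emph{$(\rho,\gamma)$-trajectory from $\chi_0$} is a Lipschitz curve $\chi(s)$
with
\[
\|\chi(0)-\chi_0\|\le\rho,\qquad
\|\dot\chi(s)-Y(\chi(s))\|\le\rho\,\ee^{-\gamma s},
\]
which either stays in the interior of $K$ for all $s\ge0$, or is
\emph{stopped} when it first meets $\partial K$.
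\end{definition}

\begin{theorem}[Simulation]\label{thm:sim}
Let $K_\infty\subseteq\partial K$ be a compact set such that no solution of
$\dot\chi=Y(\chi)$ starting in $K_\infty$ stays bounded in forward time. There
are a rational $\cA$ with $\cA\cA^*=I$, and polynomial functions
$b,C,z_\circ$ of $(\chi_0,\varepsilon)$ with rational coefficients, with the
following properties.

For all $\chi_0\in[-2,2]^d$ and all small $\varepsilon>0$, both problems in
\eqref{eq:sdp} are strictly feasible, a strictly complementary KKT point
exists, and $z_\circ=(X_\circ,y_\circ)$ is a KKT point that is not strictly
complementary.

Moreover, for each $\tau=\sigma\in(0,1]$ there are $c,\gamma,\varepsilon_0>0$
such that, for $\chi_0\in[-2,2]^d$ and $0<\varepsilon<\varepsilon_0$, every
PDHG sequence with $\|z_0\|\le\varepsilon^2$ or $z_0=(\tau C,0)$ determines a
$(c\varepsilon^{1/2},\gamma)$-trajectory $\chi$ from $\chi_0$ for which:
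\begin{enumerate}[label=(\alph*)]
\item if $\chi$ is never stopped, then $\|z_k-z_\circ\|$ and
$\|X_k-X_\circ\|$ are $\Theta(1/k)$;
\item if $\chi$ is stopped in $K_\infty$, then $z_k$ converges linearly to a
strictly complementary KKT point.
\end{enumerate}
In both cases, $\rank X_k=n/2$ for all $k>\lceil\varepsilon^{-1/4}\rceil$.
\end{theorem}

The curve $\chi$ is the image of the linearly interpolated iterates under a
rational map that does not depend on $(\chi_0,\varepsilon)$ once $z_\circ$ is
moved to the origin. The proof has three parts. Sections~\ref{sec:sdp}
and~\ref{sec:slow} realize a homogeneous quadratic field as the slow motion of
PDHG. Section~\ref{sec:lift} rewrites $Y$ as a quadratic field with two
stability properties. Section~\ref{sec:proof} couples that field to a planar
system, which decides between the outcomes (a) and (b).

\subsection{A self-dual SDP}\label{sec:sdp}

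Let $Q$ be a homogeneous quadratic vector field on $\R^D$ with rational
coefficients. For $\xi=(x,\zeta)\in\R\times\R^D$, define
\begin{equation}\label{eq:VH}
\cV(\xi)=\big(\|\zeta\|^2,\ -2x\zeta+Q(\zeta)\big),\qquad
H(\xi)=xI-\tfrac14\big(\D Q(\zeta)+\D Q(\zeta)^\tran\big).
\end{equation}
The map $H\colon\R^{1+D}\to\symm^D$ is linear. We write $e=(1,0)\in\R^{1+D}$,
and $\zeta_p$ for the $\zeta$-component of $p\in\R^{1+D}$.

The matrix variable has four diagonal blocks,
\[
X=(X^1,X^2,X^3,X^4)\in\symm^{1+D}\times\symm^{1+D}\times\symm^l\times\symm^l,
\]
and the first two are partitioned according to $\R\times\R^D$. Put
$X^\sharp=(X^2,X^1,X^4,X^3)$ and
\[
\cF=\{X\mid X^1_{22}=0,\ X^2_{11}=0,\ X^2_{21}=0,\ X^4=0\}.
\]
The orthogonal complement of $\cF$ among block-diagonal matrices is
$\cF^\sharp$. Define $E\colon\R^{1+D}\to\cF$ by
\[
Ep=\left(\theta\begin{bmatrix}0&\zeta_p^\tran\\ \zeta_p&0\end{bmatrix},\
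\theta\begin{bmatrix}0&0\\0&H(p)\end{bmatrix},\ \diag(Jp),\ 0\right).
\]

We choose $\theta$, $l$, and the matrix $J$ so that $E$ is an isometry. For
small rational $\theta>0$, the form
$\frac12(\|p\|^2-2\theta^2\|\zeta_p\|^2-\theta^2\|H(p)\|^2)$ is positive
definite and rational, so it is a sum of squares of rational linear forms.
Take these forms and their negatives as the rows of $J$. Then $E^*E=I$, the
matrix $J$ is injective, and its rows sum to zero.

After adding two zero rows to $J$ if necessary, $\cF$ has an even number of
free entries above the diagonal. Then $\cF$ has a rational orthonormal basis,
since $2u^2+2v^2=(u+v)^2+(u-v)^2$. Householder reflections are rational, so
they extend the columns of $E$ to such a basis. This gives a rational linear
map $B$ such that $BB^*=I$ and $\Range(B^*)$ is the orthogonal complement of
$\Range(E)$ in $\cF$. We set
\[
\cA X=(BX,\ -E^*(X^\sharp)),\qquad\text{so that}\qquad \cA\cA^*=I .
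\]

The remaining data depend on a small vector $\xi_0\in\R^{1+D}$:
\begin{equation}\label{eq:data}
\begin{gathered}
X_\circ=\big(E_{11},\ 0,\ I-\diag(J(J^\tran J)^{-1}\xi_0),\ 0\big),\qquad
\Xbar=X_\circ+E\xi_0,\\
b=\cA\Xbar=(BX_\circ,0),\qquad C=\Xbar^\sharp .
\end{gathered}
\end{equation}
Since $E^*X_\circ=-\xi_0$, we have $\Xbar\in\Range(B^*)$. Hence $\cA^*b=\Xbar$
and $\cA C=0$. The slack of $y=(v,y_2)$ is
\begin{equation}\label{eq:slack}
S=\big(X_\circ+E(\xi_0+y_2)\big)^\sharp-B^*v .
\end{equation}
Finally, let $z(x,x')=(X_\circ+xEe,\ (0,x'e-\xi_0))$ and $z_\circ=z(0,0)$.

\begin{lemma}\label{lem:sdp}
Let $\xi_0$ be small. Both problems in \eqref{eq:sdp} are strictly feasible.
For small $x,x'\ge0$, the point $z(x,x')$ is a KKT point at which
\begin{equation}\label{eq:Zkkt}
Z^1=\diag(1,-\tau\theta x'I),\quad Z^2=\diag(-\tau,\theta xI),\quad
Z^3\succeq\tfrac12I,\quad Z^4\preceq-\tfrac\tau2I .
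\end{equation}
It is strictly complementary exactly when $x,x'>0$. Every block-diagonal KKT
point has the form $z(x,x')$ with $x,x'\ge0$.
\end{lemma}
\begin{proof}
The solutions of $\cA X=b$ are the matrices $X_\circ+Ep+T^\sharp$ with
$T\in\Range(B^*)$. By \eqref{eq:slack}, the dual slacks are their images under
$\sharp$. It therefore suffices to prove primal strict feasibility. Since
$J^\tran$ is surjective and the rows of $J$ sum to zero, there is a diagonal
$T^3\succ0$ such that $T=(E_{11},I-E_{11},T^3,0)$ satisfies $E^*T=0$. Then
$X_\circ+xEe+T^\sharp\succ0$ for small $x>0$.

The claims about $z(x,x')$ follow by substitution, using $H(e)=I$. Any optimal
$X=X_\circ+Ep+T^\sharp$ is orthogonal to the slack of a strictly complementary
$z(x,x')$. As $X\succeq0$, this forces $X\in\cF$ and $X^1_{21}=0$. Thus $T=0$,
and $p$ is a nonnegative multiple of $e$. The dual case is symmetric.
\end{proof}

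\subsection{Slow dynamics of PDHG}\label{sec:slow}

We use affine coordinates $h=(p,q)$ and $u=(w,v,T)$, with $T\in\cF$, defined by
\[
X=X_\circ+Ep+B^*w+T^\sharp,\qquad y=(v,\ q-\xi_0+\tau E^*T).
\]
They vanish at $z_\circ$. By \eqref{eq:slack}, $E^*S=0$ and $BS=-v$. Since
$X^+=X-\tau S+\tau\Shat$, a PDHG step is exactly
\begin{equation}\label{eq:exact}
\begin{gathered}
p^+=p+\tau E^*\Shat,\qquad q^+=q+\tau E^*T^+,\qquad
T^+=\Pi_\cF\big((X^+)^\sharp\big),\\
w^+=w+\tau v+\tau B\Shat,\qquad v^+=v-\tau(2w^+-w),
\end{gathered}
\end{equation}
where $\Pi_\cF$ is the orthogonal projector onto $\cF$. The linear map
\[
\cN(w,v,T)=\big(w+\tau v,\ -\tau w+(1-2\tau^2)v,\ 0\big)
\]
has eigenvalues $0$, $\lambda_\tau$, and $\overline{\lambda_\tau}$, where
$\lambda_\tau=1-\tau^2+\ii\tau\sqrt{1-\tau^2}$ has modulus $\sqrt{1-\tau^2}<1$.
Fix a norm $\tnorm\cdot$ in which $\cN$ is a strict contraction. The next lemma
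shows that $u$ stays negligible, while $h$ moves according to
\[
\cW(p,q)=\nabla_p\cL(p,q),\qquad
\cL(p,q)=\zeta_q^\tran H(p)\zeta_q-\zeta_p^\tran H(q)\zeta_p .
\]
All constants in this subsection are uniform in small $\xi_0$.

\begin{lemma}\label{lem:step}
Fix $c_0>0$. Suppose that $\|h\|>0$ is sufficiently small,
$H(p),H(q)\succeq c_0\|h\|I$, and $\tnorm u\le\|h\|^{3/2}$. Then
$\rank X^+=n/2$, $\tnorm{u^+}\le\|h^+\|^{3/2}$, and
\[
h^+=h+\tau\theta^3\big(\cW(p,q),\cW(q,p)\big)+O(\|h\|^{5/2}).
\]
\end{lemma}
\begin{proof}
Let $\rho=\|h\|$. We have
$Z=X_\circ+Ep-\tau(X_\circ+Eq)^\sharp+O(\rho^{3/2})$, and so
\[
Z^1=\begin{bmatrix}1&\theta\zeta_p^\tran\\ \theta\zeta_p&-\tau\theta H(q)
\end{bmatrix}+O(\rho^{3/2}).
\]
The Schur complement of the first entry is
$-\tau\theta H(q)+O(\rho^{3/2})\prec0$. Hence $Z^1$ has one positive and $D$
negative eigenvalues, and we can write
\[
(X^+)^1=\lambda\begin{bmatrix}1&g^\tran\\ g&gg^\tran\end{bmatrix},\qquad
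\Shat^1=\begin{bmatrix}g^\tran H'g&-g^\tran H'\\-H'g&H'\end{bmatrix}.
\]
Since $\Pi$ is nonexpansive, $\lambda-1$, $g$, and $H'$ are $O(\rho)$.
Comparing blocks in $Z=X^+-\tau\Shat$ gives $g=\theta\zeta_p+O(\rho^{3/2})$ and
$H'=\theta H(q)+O(\rho^{3/2})$. The same argument applies to $-Z^2/\tau$, with
the roles of $(p,X^+)$ and $(q,\Shat)$ exchanged. Thus, up to errors
$O(\rho^{5/2})$,
\begin{align*}
\Shat^1_{11}&=0, & \Shat^1_{21}&=-\theta^2H(q)\zeta_p, &
\Shat^2_{22}&=\theta^2\zeta_q\zeta_q^\tran,\\
(X^+)^2_{11}&=0, & (X^+)^2_{21}&=-\theta^2H(p)\zeta_q, &
(X^+)^1_{22}&=\theta^2\zeta_p\zeta_p^\tran .
\end{align*}
Also $Z^3\succ0\succ Z^4$, so $\Shat^3=(X^+)^4=0$ and
$\rank X^+=1+D+l=n/2$.

These formulas give $E^*\Shat=\theta^3\cW(p,q)+O(\rho^{5/2})$ and
$E^*T^+=\theta^3\cW(q,p)+O(\rho^{5/2})$, which is the claim for $h^+$. They
also show that $\Pi_\cF\Shat$ and $T^+$ are $O(\rho^2)$. By \eqref{eq:exact},
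$u^+=\cN u+O(\rho^2)$. The bound on $u^+$ follows, because $\cN$ is a strict
contraction and $\|h^+\|=\rho+O(\rho^2)$.
\end{proof}

The field $\cV$ appears when we pass to the mean and the half-difference of
$p$ and $q$.

\begin{lemma}\label{lem:mean}
If $p=\xi+\eta$ and $q=\xi-\eta$, then
\[
\tfrac12\big(\cW(p,q)+\cW(q,p)\big)=\cV(\xi)+O(\|\eta\|^2),\qquad
\tfrac12\big(\cW(p,q)-\cW(q,p)\big)=\D\cV(\xi)^\tran\eta .
\]
\end{lemma}
\begin{proof}
Let $\cB$ be the symmetric bilinear map with $\cB(\xi,\xi)=\cV(\xi)$. By
\eqref{eq:VH}, $\zeta_p^\tran H(q)\zeta_p=-\inprod p{\cB(p,q)}$. Hence
\[
\cL(p,q)=\inprod{p-q}{\cB(p,q)}=2\inprod\eta{\cV(\xi)-\cV(\eta)} .
\]
Since $\cW(q,p)=-\nabla_q\cL(p,q)$, the two expressions in the lemma are
$\frac12\nabla_\eta\cL$ and $\frac12\nabla_\xi\cL$.
\end{proof}

The data \eqref{eq:data} are chosen so that a run from the origin arrives at
$p\approx q\approx\xi_0$.

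\begin{lemma}\label{lem:start}
Suppose that $H(\xi_0)\succeq0$ and $\|\xi_0\|=O(\varepsilon)$, and that
$\|z_0\|\le\varepsilon^2$ or $z_0=(\tau C,0)$. At iteration
$k_0=\lceil\varepsilon^{-1/4}\rceil$,
\[
h=(\xi_0,\xi_0)+O(\varepsilon^{7/4}),\qquad u=O(\varepsilon^{7/4}).
\]
\end{lemma}
\begin{proof}
Let $g=\theta\zeta_{\xi_0}$. Form $X'$ by replacing the first two blocks of
$\Xbar$ with
\[
\begin{bmatrix}1\\g\end{bmatrix}\begin{bmatrix}1\\g\end{bmatrix}^\tran
\qquad\text{and}\qquad
\theta\begin{bmatrix}-g^\tran\\I\end{bmatrix}H(\xi_0)
\begin{bmatrix}-g&I\end{bmatrix}.
\]
Then $X'\succeq0$, $X'(X')^\sharp=0$, and $X'=\Xbar+O(\varepsilon^2)$. Hence
$\Pi(aX'-\tau(X')^\sharp)=aX'$ for $a\ge0$, and
\begin{equation}\label{eq:projstart}
\Pi(a\Xbar-\tau C)=a\Xbar+O(\varepsilon^2)\qquad\text{uniformly in }a\in[0,2].
\end{equation}

Define scalars by $a_0=\beta_0=0$, $a_{k+1}=a_k+\tau\beta_k$, and
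$\beta_{k+1}=\beta_k+\tau(1-2a_{k+1}+a_k)$. Solving the recursion gives
$a_{k+1}=1-\re\lambda_\tau^k\in[0,2]$. So the points
$\bar z_k=(a_k\Xbar,\beta_kb)$ converge geometrically to $(\Xbar,0)$, whose
coordinates are $h=(\xi_0,\xi_0)$ and $u=0$. From $\cA\Xbar=b$,
$\cA^*b=\Xbar$, and \eqref{eq:projstart}, we get
$R\bar z_k=\bar z_{k+1}+O(\varepsilon^2)$.

Since $\bar z_0=0$ and $R(\tau C,0)=\bar z_1$, both kinds of starting point
give $z_1=\bar z_1+O(\varepsilon^2)$. Proposition~\ref{prop:known}(b) and a
telescoping sum give $z_k-\bar z_k=O(k\varepsilon^2)$ for $k\ge1$. Take
$k=k_0$.
\end{proof}

\subsection{A quadratic lift}\label{sec:lift}

Lemma~\ref{lem:mean} imposes two requirements. The simulated field must be
quadratic, and the primal--dual mismatch $\eta$, which is driven by the
\emph{transposed} Jacobian, must decay. At an equilibrium, the second
requirement would force the field itself to contract. Along a rotating orbit it
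does not, because transposing a time-dependent matrix can change the stability
of the associated linear system. The next lemma uses this to meet both
requirements for an arbitrary $Y$.

\begin{lemma}\label{lem:lift}
There are a vector field $V$ of degree at most two on some $\R^{d'}$, and
polynomial maps $\pi\colon\R^{d'}\to\R^d$, $\iota\colon\R^d\to\R^{d'}$, and
$\Delta\colon\R^{d'}\to\R^{d''}$, all with rational coefficients, such that:
\begin{enumerate}[label=(\alph*)]
\item $\pi(\iota(\chi))=\chi$ and $\Delta(\iota(\chi))=0$ for all $\chi$. The
set $\cM=\Delta^{-1}(0)$ is invariant under $V$, and $\D\pi\,V=Y\circ\pi$ on
$\cM$. The set $\widehat K=\cM\cap\pi^{-1}(K)$ is compact.
\item On a compact neighborhood $\cO$ of $\widehat K$,
\[
\D\pi\,V=Y\circ\pi+O(\|\Delta\|),\qquad
2\Delta^\tran\D\Delta\,V\le-\tfrac12\|\Delta\|^2 .
\]
\item There is a smooth matrix function $G\succ0$ on $\cO$ with
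$\D G[V]+\D V\,G+G\,\D V^\tran\preceq-I$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lift}.

\subsection{Proof of Theorem~\ref{thm:sim}}\label{sec:proof}

The planar system $\dot x=t^2$, $\dot t=-(2x+3t)t$ has an attracting ray
$x=-t$, along which solutions decay like the reciprocal of time. We let the
lifted field run in directions transverse to this ray. If the lifted state
becomes large, the ray disappears and $x$ becomes positive, which leads to
strict complementarity.

\paragraph{Choice of the SDP.}
Take $V,\pi,\iota,\Delta,G,\cO$ from Lemma~\ref{lem:lift}. Let $D=1+d'$, write
$\zeta=(t,\tilde\zeta)$, and set
\[
Q(\zeta)=-3t\zeta+\mu\widetilde V(\zeta),\qquad
\widetilde V(\zeta)=\big(0,\ \delta t^2\,V(\tilde\zeta/(\delta t))\big),\qquad
\xi_0=\varepsilon\,(-1,\ 1,\ \delta\iota(\chi_0)).
\]
The field $\widetilde V$ is a homogeneous quadratic because $\deg V\le2$. For
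$t>0$ we use the coordinates
\[
\xi=t\,(-\alpha,\ 1,\ \delta a),\qquad \eta=t\hat\eta .
\]
The small positive rationals $\delta$ and $\mu$ are chosen as follows. Let
\[
M(\alpha,\varrho)=\begin{bmatrix}3-2\alpha&-2\\2(1+\varrho)&-3\end{bmatrix}.
\]
The matrix $M(1,0)$ has the double eigenvalue $-1$. So there are $P_0\succ0$
and $\alpha_0\in(0,1/16)$ such that $M^\tran P_0+P_0M\preceq-I$ whenever
$|\alpha-1|\le\alpha_0$ and $0\le\varrho\le\alpha_0/2$. Choose $\delta$ so that
\begin{equation}\label{eq:delta}
\delta^2\|a\|^2\le\alpha_0/2,\qquad
\delta\big(6\|P_0\|\|V(a)\|+4\|G(a)\|\|a\|\big)\le1\qquad\text{for }a\in\cO .
\end{equation}
Then choose $\mu$ so that
\begin{equation}\label{eq:mu}
H(\xi)\succeq\tfrac1{20}tI,\qquad \mu\delta\|V(a)\|\le\tfrac1{100}
\qquad\text{for }\alpha\le\tfrac98,\ \delta\|a\|\le1 .
\end{equation}
This is possible because, for $\mu=0$ and these values of $\alpha$ and $a$,
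\[
2H(\xi)=(3-2\alpha)tI+\tfrac32(\zeta e_1^\tran+e_1\zeta^\tran)
\succeq\big(\tfrac34-\tfrac32(\sqrt2-1)\big)tI\succeq0.12\,tI .
\]
Section~\ref{sec:sdp} now gives $\cA,b,C,z_\circ$, none of which depends on
$\tau$. Lemma~\ref{lem:sdp} proves the claims about the SDP. Since
$\iota(\chi_0)\in\widehat K$, we have $H(\xi_0)\succeq0$ by \eqref{eq:delta}
and \eqref{eq:mu}.

\paragraph{Equations for the rescaled iterates.}
Fix $\tau$, and let $A=9L/(\tau\theta)$. Consider the region
\[
\cR=\{-A-1\le\alpha\le9/8,\ \ \delta\|a\|\le1,\ \ \|\hat\eta\|\le\eta_0\},
\]
where $\eta_0\in(0,1)$ is small. In $\cR$ we have $H(p),H(q)\succeq tI/40$, and
$\|h\|$ is comparable to $t$. By Lemma~\ref{lem:start}, at iteration $k_0$,
\begin{equation}\label{eq:init}
(t/\varepsilon,\ \alpha,\ a,\ \hat\eta)=(1,\ 1,\ \iota(\chi_0),\ 0)
+O(\varepsilon^{3/4}),\qquad \tnorm u\le\|h\|^{3/2}.
\end{equation}

Interpolate the points $h_k$ linearly in the time
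$\vartheta=\tau\theta^3(k-k_0)$. As long as this curve stays in $\cR$ with $t$
small, Lemma~\ref{lem:step} applies inductively. Each step has length $O(t^2)$,
so
\[
dh/d\vartheta=\big(\cW(p,q),\cW(q,p)\big)+O(t^{5/2}).
\]
Introduce the time $s$ by $ds=t\,d\vartheta$, with $s=0$ at $k_0$. A prime
denotes $d/ds$, and $\cE$ denotes any term that is
$O(\|\hat\eta\|^2+t^{1/2})$. Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:resc}
\begin{aligned}
t'/t&=-(3-2\alpha)+\cE, &\qquad
\alpha'&=-(2\alpha-1)(\alpha-1)-\delta^2\|a\|^2+\cE,\\
a'&=\mu V(a)+\cE, &
\hat\eta'&=\big(\D\cV(\xi/t)^\tran+(3-2\alpha)I\big)\hat\eta+\cE .
\end{aligned}
\end{equation}
For small $\eta_0$ and $\varepsilon$, the first equation gives
$t\le2\varepsilon\ee^{-s/2}$. Thus $t$ does stay small while the curve is in
$\cR$.

Let $\hat\zeta=(1,\delta a)$, and split
$\hat\eta=(\eta_1,\eta_\zeta)\in\R\times\R^D$. The last equation in
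\eqref{eq:resc} reads
\[
\eta_1'=(3-2\alpha)\eta_1-2\hat\zeta^\tran\eta_\zeta+\cE,\qquad
\eta_\zeta'=2\eta_1\hat\zeta-3(\hat\zeta^\tran\eta_\zeta)e_1
+\mu\,\D\widetilde V(\hat\zeta)^\tran\eta_\zeta+\cE .
\]
Put $\omega=(\eta_1,\hat\zeta^\tran\eta_\zeta)\in\R^2$, and let $\eta_a$
consist of the last $d'$ entries of $\eta_\zeta$. Euler's identity
$\D\widetilde V(\hat\zeta)\hat\zeta=2\widetilde V(\hat\zeta)$ and the equation
for $a'$ give
\begin{equation}\label{eq:eta}
\begin{aligned}
\omega'&=M(\alpha,\delta^2\|a\|^2)\,\omega
+\big(0,\ 3\mu\delta V(a)^\tran\eta_a\big)+\cE,\\
\eta_a'&=\mu\,\D V(a)^\tran\eta_a+2\delta\eta_1a+\cE .
\end{aligned}
\end{equation}

\paragraph{Tracking.}
Follow the curve until one of four events occurs:
\[
\pi(a)\in\partial K,\qquad a\in\partial\cO,\qquad |\alpha-1|=\alpha_0,\qquad
\|\hat\eta\|=\varepsilon^{1/4}.
\]
Until then it lies in $\cR$, and
$\Lambda=\omega^\tran P_0\omega+\mu\,\eta_a^\tran G(a)\eta_a$ is comparable to
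$\|\hat\eta\|^2$. By \eqref{eq:eta}, \eqref{eq:delta}, and
Lemma~\ref{lem:lift}(c),
\begin{align*}
\Lambda'&\le-\|\omega\|^2+\mu\|\omega\|\|\eta_a\|-\mu^2\|\eta_a\|^2
+O\big(\|\hat\eta\|^3+\|\hat\eta\|t^{1/2}\big)\\
&\le-c_1\Lambda+O(t)
\end{align*}
for some $c_1>0$ and all small $\varepsilon$. With \eqref{eq:init}, this shows
that $\hat\eta$ and $\cE$ are $O(\varepsilon^{1/2}\ee^{-\gamma s})$ for some
$\gamma>0$. Lemma~\ref{lem:lift}(b) gives
\[
(\|\Delta(a)\|^2)'\le-\tfrac\mu2\|\Delta(a)\|^2+\|\Delta(a)\|\,\cE .
\]
After decreasing $\gamma$, the same bound therefore holds for $\Delta(a)$.

For small $\varepsilon$, these estimates exclude the last three events. The
fourth is excluded directly. The second is excluded because $\|\Delta\|$ is
bounded away from zero on the compact set $\partial\cO\cap\pi^{-1}(K)$. The
third is excluded because, by \eqref{eq:delta} and \eqref{eq:resc}, $\alpha'<0$
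near $\alpha=1+\alpha_0$ and $\alpha'>0$ near $\alpha=1-\alpha_0$. By
Lemma~\ref{lem:lift}(b), the curve
\[
\chi(s)=\pi\big(a(s/\mu)\big)
\]
satisfies the bounds required of a $(c\varepsilon^{1/2},\gamma)$-trajectory.

Suppose the first event never occurs. Then
$d(1/t)/d\vartheta=-t'/t\in[1/2,3/2]$ for all $\vartheta\ge0$. So
$t=\Theta(1/k)$ and $s\to\infty$, and $\chi$ is defined for all $s\ge0$. Since
$\|p\|$ and $\|q\|$ are comparable to $t$ and $u=O(t^{3/2})$, part (a) follows.
Lemma~\ref{lem:step} gives the rank of $X_k$.

\paragraph{Escape.}
Suppose instead that the first event occurs at time $s_1$, with
$\pi(a(s_1))\in K_\infty$. Consider the unperturbed system
\begin{equation}\label{eq:limit}
\alpha'=\tfrac18-2\big(\alpha-\tfrac34\big)^2-\delta^2\|a\|^2,\qquad
a'=\mu V(a),
\end{equation}
started in the compact set
$\Sigma=[1-\alpha_0,1+\alpha_0]\times(\cM\cap\pi^{-1}(K_\infty))$. By
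Lemma~\ref{lem:lift}(a) and the hypothesis on $K_\infty$, the solution of the
second equation is unbounded. So $\delta\|a\|$ reaches $3/4$ at some first
time. By \eqref{eq:mu}, it stays in $(1/2,1)$ for the next seven time units.
On that interval $\alpha'\le-\frac18-2(\alpha-\frac34)^2$, and solutions of this
inequality tend to $-\infty$ in less than seven time units. Also
$\alpha\le1+\alpha_0$ throughout. Hence every solution from $\Sigma$ reaches
$\alpha=-A-\frac12$ in finite time, with $\alpha<9/8$ and $\delta\|a\|<1$ up to
that time.

The distance from $(\alpha,a)(s_1)$ to $\Sigma$ tends to zero with
$\varepsilon$, because $\cO$ is compact and
$\Delta(a(s_1))=O(\varepsilon^{1/2})$. In $\cR$ we have
$\hat\eta'=O(\|\hat\eta\|+t^{1/2})$. By Gronwall's inequality, $\hat\eta$ and
$\cE$ remain $O(\varepsilon^{1/2})$ for any bounded time after $s_1$.
Continuous dependence for \eqref{eq:limit} and compactness of $\Sigma$ now show
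that, for all small $\varepsilon$, the interpolated curve reaches $\alpha=-A$
without leaving $\cR$.

At that moment, put $x=At$. Both $p$ and $q$ are within $(\sqrt2+1)t$ of $xe$.
The preceding iterate therefore satisfies $\|z_k-z(x,x)\|\le4t$. Since $z(x,x)$
is a fixed point of $R$, all later iterates and their limit lie within $4Lt$ of
it. Their matrices $Z$ thus lie within $8Lt$ of the matrix in \eqref{eq:Zkkt},
whose eigenvalues have modulus at least $\tau\theta x=9Lt$. So all these
matrices are nonsingular and have $n/2$ positive eigenvalues. In particular,
the limit is strictly complementary, and Proposition~\ref{prop:known}(c) gives
(b). Together with Lemma~\ref{lem:step}, this also proves the rank statement.
\qed

\section{A polynomial flow that solves Diophantine equations}\label{sec:dio}

To apply Theorem~\ref{thm:sim}, we need a field that carries out an unbounded
search inside a bounded set and tolerates decaying errors. The letters used in
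this section are independent of those in Sections~\ref{sec:sdp}--\ref{sec:proof}.

\begin{proposition}\label{prop:dio}
Let $W\subseteq\N$ be recursively enumerable. There are $Y$ and $K_\infty$ as
in Theorem~\ref{thm:sim}, and points $\chi_N\in[-2,2]^d$ whose entries are
integer polynomials in $1/N$, with the following property. For each $\gamma>0$
and all sufficiently large $N$, every $(2^{-N},\gamma)$-trajectory from
$\chi_N$ is stopped in $K_\infty$ if $N\in W$, and is never stopped if
$N\notin W$.
\end{proposition}

Take $P$ from Theorem~\ref{thm:dprm}. Fix an integer $\beta\ge3$ with
$\deg P\le\beta-2$, and let $\kappa=3\beta(\ell+1)$. The state consists of
$r,\nu,f,g\in\R$ and $c_0,\ldots,c_\ell,w_1,\ldots,w_\ell\in\mathbb C$, so
$d=4\ell+6$. For $1\le j\le\ell$, write $u_j=\re c_j$ and $x_j=u_j/r$. Put
\[
\Phi=P(x)^2+(x_1-1/\nu)^2,\qquad
\Psi=r^{2\beta-4}\nu^2\Big[\big(\tfrac12-\Phi\big)\prod_{j=1}^\ell|w_j|^2-r\Big].
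\]
The prefactor clears all denominators, so $\Psi$ is a polynomial in the state.
The field $Y$ is
\begin{equation}\label{eq:Y}
\begin{aligned}
\dot r&=-r^\kappa, &\qquad
\dot c_0&=\big(\tfrac{\ii}3r(5-4\re c_0)+1-|c_0|^2\big)c_0,\\
\dot\nu&=0, &
\dot c_j&=\big(\ii r^{3\beta j}+1-|c_j|^2\big)c_j,\\
\dot f&=\Psi f+r^\kappa, &
\dot w_j&=(\ii u_j-r^\beta)w_j+r^\beta c_0,\\
\dot g&=g^2-1+f^2 .
\end{aligned}
\end{equation}
The point $\chi_N$ is given by
\[
r=N^{-2},\quad \nu=N^{-1},\quad f=\tfrac14,\quad g=-1,\quad c_0=1,\quad
c_j=-1,\quad w_j=0,
\]
except that we replace $f=\frac14$ by $f=N^{-1}$ to keep integer coefficients;
only $0<f(0)\le\frac13$ is used. Let $K_\infty=K\cap\{g=3\}$. No solution from
$K_\infty$ stays bounded, since $\dot g\ge g^2-1$.

The vector $x$ sweeps a growing box. The oscillator $w_j$ resonates with a
harmonic of $c_0$ only when $x_j$ is close to a natural number. Thus $\Psi$ is
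positive only near a root of $P$ with first coordinate $N$. There $f$ grows,
and it then drives $g$ out of the cube.

\begin{proof}[Proof of Proposition~\ref{prop:dio}]
Consider a $(2^{-N},\gamma)$-trajectory with $N$ large. In Steps 1--4, the
constants in $O(\cdot)$ depend only on $P$ and $\beta$.

\emph{Step 1: the slow variables.}
As long as the defect $\|\dot\chi-Y(\chi)\|$ is at most $r^{\kappa+1}$, we have
$-2r^\kappa\le\dot r\le-r^\kappa/2$. Hence
\[
r(s)^{-\kappa-1}\le\big(r(0)^{1-\kappa}+2\kappa s\big)^2 .
\]
The right side is bounded by a polynomial in $N$ and $s$. So
$2^{-N}\ee^{-\gamma s}\le r^{\kappa+1}/2$ for large $N$, and by continuity these
bounds hold throughout. In particular, $\int r^\kappa\,ds\le2r(0)$, and $r\to0$
if the trajectory is never stopped. Also
$|\nu-1/N|\le2^{-N}(1+1/\gamma)$, which gives $|1/\nu-N|\le1/10$.

We will use the following comparison principle. Let $1\le j\le\kappa+1$ and
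$c>0$. Suppose $\varphi(0)\le c\,r(0)^j$ and
$\dot\varphi\le-\lambda(\varphi-cr^j)$ with $\lambda\ge r^\beta$. Then
$\varphi\le2cr^j$ throughout. Indeed, where $\varphi\ge2cr^j$ we have
$\dot\varphi\le-cr^{\beta+j}$, whereas the derivative of $2cr^j$ is at least
$-4cjr^{\kappa-1+j}$.

Applied to $\big||c_j|-1\big|$, this gives $|c_j|=1+O(r^{\kappa+1})$ for
$0\le j\le\ell$. For $j\ge1$, the argument $\theta_j$ of $c_j$ then satisfies
$\dot\theta_j=r^{3\beta j}+O(r^{\kappa+1})$, and $\dot u_j=O(r^{3\beta})$.

\emph{Step 2: resonance.}
Define the angle $\phi$ by
\[
\frac{c_0}{|c_0|}=\frac{2\ee^{\ii\phi}+1}{2+\ee^{\ii\phi}}
=\sum_{k\ge0}a_k\ee^{\ii k\phi},\qquad
a_0=\tfrac12,\quad a_k=\tfrac34\big(-\tfrac12\big)^{k-1}\ \ (k\ge1).
\]
Every $a_k$ is nonzero, and $\sum|a_k|=2$. The derivative of $\phi$ with
respect to $\theta_0=\arg c_0$ is $3/(5-4\cos\theta_0)$, so
$\dot\phi=r+O(r^{\kappa+1})$. The function
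\[
U(\phi,u,r)=\sum_{k\ge0}\frac{a_kr^\beta\ee^{\ii k\phi}}{r^\beta+\ii(kr-u)}
\]
satisfies $|U|\le2$ and
\[
r\,\partial_\phi U=(\ii u-r^\beta)U+r^\beta\sum_{k\ge0}a_k\ee^{\ii k\phi}.
\]
Moreover, $\partial_\phi U=O(1)$, while $\partial_uU$ and $\partial_rU$ are
$O(r^{-\beta})$. With $U_j=U(\phi,u_j,r)$, Step~1 therefore gives
\[
\tfrac d{ds}|w_j-U_j|\le-r^\beta|w_j-U_j|+O(r^{2\beta}).
\]
Initially $u_j\le-1/2$, so both $w_j$ and $U_j$ are $O(r^\beta)$. The
comparison principle yields
\begin{equation}\label{eq:wU}
w_j=U_j+O(r^\beta)\qquad\text{throughout.}
\end{equation}

\emph{Step 3: the trajectory can stop only in $K_\infty$.}
By Steps 1 and 2, the variables $r,\nu,c_j,w_j$ have modulus less than $3$. We
have $f>0$, because $\dot f\ge\Psi f+r^\kappa/2$. We have $g\ge-2$, because
$\dot g>0$ near $g=-2$. Finally, $\Psi\le O(r^2)$, so $\dot f\le1/3$. If $f$
reached $3$, it would be at least $2$ during the preceding three time units. On
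that interval $\dot g\ge2$, which is impossible while $g\in[-2,3]$. So the
trajectory can stop only at $g=3$.

\emph{Step 4: the case $N\notin W$.}
We show that $\Psi<0$ throughout. This is clear where $\Phi>1/2$. Suppose
$\Phi\le1/2$, and suppose that some $\bar x\in\N^\ell$ satisfies
$|x_j-\bar x_j|\le r^{\beta-2}$ for all $j$. Since $\|x\|=O(1/r)$ and
$\deg P\le\beta-2$, we have $P(\bar x)-P(x)=O(r)$. Thus
\[
|P(\bar x)|\le2^{-1/2}+O(r)<1,\qquad
|\bar x_1-N|\le2^{-1/2}+\tfrac1{10}+r<1 .
\]
Hence $P(\bar x)=0$ and $\bar x_1=N$, contrary to $N\notin W$.

It follows that, for some $j$, we have $|kr-u_j|>r^{\beta-1}$ for all
$k\in\N$. Then $|U_j|\le2r$, and \eqref{eq:wU} gives
$\prod|w_j|^2=O(r^2)$. So $\Psi<0$ in this case too.

Consequently $f\le f(0)+2\int r^\kappa\,ds\le1/2$. Then $\dot g<0$ near $g=0$,
so $g$ stays negative. By Step~3, the trajectory is never stopped.

\emph{Step 5: the case $N\in W$.}
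Fix a root $\bar x\in\N^\ell$ with $\bar x_1=N$, and suppose the trajectory is
never stopped. Take a late time $s_0$, so that $\rho=r(s_0)$ is as small as we
wish relative to $N$ and $\bar x$. On the interval
$I=[s_0,s_0+20\rho^{-3\beta\ell}]$ we have $r=\rho+O(\rho^{3\beta})$, and so
$\dot\theta_j=(1+o(1))\rho^{3\beta j}$.

Choose intervals $I\supseteq I_\ell\supseteq\cdots\supseteq I_1$ such that
$I_j$ has length $\frac14\rho^{\beta-3\beta j}$ and begins at a time when
$\cos\theta_j=\bar x_j\rho$. This is possible because $\theta_\ell$ makes more
than two turns on $I$, and $\theta_{j-1}$ turns through an angle of order
$\rho^{-2\beta}$ on $I_j$. The angle $\theta_j$ changes by at most
$\rho^\beta/2$ on $I_j$. Therefore
\[
|u_j-\bar x_jr|\le r^\beta\quad\text{on }I_1\text{ for all }j,\qquad
|I_1|=\tfrac14\rho^{-2\beta}.
\]

On $I_1$, the term $k=\bar x_j$ of $U_j$ has modulus at least
$|a_{\bar x_j}|/\sqrt2$, and the other terms sum to $O(r^{\beta-1})$. So
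$|w_j|\ge|a_{\bar x_j}|/2$. Also $\Phi\le1/100+o(1)$. Hence
$\Psi\ge c\rho^{2\beta-4}$ on $I_1$, with $c>0$ independent of $\rho$. One time
unit into $I_1$ we have $f\ge\rho^\kappa/4$, and at the end of $I_1$,
\[
f\ge\tfrac14\rho^\kappa\exp(c\rho^{-4}/8).
\]
For small $\rho$ this exceeds $3$, a contradiction. So the trajectory is
stopped, and by Step~3 it is stopped in $K_\infty$.
\end{proof}

\section{Undecidability of linear convergence}\label{sec:undec}

\subsection{The reduction}

\begin{theorem}\label{thm:main}
Let $W\subseteq\N$ be recursively enumerable. There are a rational $\cA$ with
$\cA\cA^*=I$, and a computable sequence of rational data $(b_N,C_N)$ of bit
size $O(N)$, such that the following holds for each $\tau=\sigma\in(0,1]$ and
all sufficiently large $N$.

Both problems in \eqref{eq:sdp} are strictly feasible, and a strictly
complementary KKT point exists. For every PDHG sequence with $\|z_0\|\le N$ or
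$z_0=(\tau C_N,0)$:
\begin{enumerate}[label=(\alph*)]
\item if $N\in W$, the limit is strictly complementary and the convergence is
linear;
\item if $N\notin W$, the limit is not strictly complementary, and
$\|z_k-z_\infty\|$ and $\|X_k-X_\infty\|$ are $\Theta(1/k)$.
\end{enumerate}
In both cases, $\rank X_k=n/2$ for all $k>2^N$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sim} to the field of Proposition~\ref{prop:dio}, with
$\chi_0=\chi_N$ and $\varepsilon=8^{-N}$. For large $N$ we have
$\varepsilon<\varepsilon_0$, $c\varepsilon^{1/2}\le2^{-N}$, and
$\lceil\varepsilon^{-1/4}\rceil\le2^N$. This proves the claims with the radius
$\varepsilon^2$ in place of $N$. Multiplying $b$, $C$, and $z_0$ by a positive
number multiplies all iterates by that number. So we take
$(b_N,C_N)=N\varepsilon^{-2}(b,C)$.
\end{proof}

From now on, fix a recursively enumerable set $W$ that is not decidable, and
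the corresponding map $\cA$.

\begin{corollary}[Undecidability]\label{cor:undec}
Fix stepsizes with $\tau\sigma\le1$ and $\sqrt{\sigma/\tau}\in\mathbb Q$. For
PDHG started at the origin, no algorithm decides from rational $(b,C)$ whether
the iterates converge linearly, and none decides whether their limit is
strictly complementary. This remains true under the promise that both problems
are strictly feasible and that a strictly complementary solution exists. The
same holds for ADMM with any fixed rational penalty parameter and the all-zero
start.
\end{corollary}
\begin{proof}
By Section~\ref{sec:setting} and Theorem~\ref{thm:main}, such an algorithm
applied to $(b_N,\sqrt{\sigma/\tau}\,C_N)$ would decide whether $N\in W$ for
all but finitely many $N$. Then $W$ would be decidable.
\end{proof}

Metric subregularity of the KKT mapping is a first-order property over the
reals, so it is decidable by Tarski's theorem. By \cite[Theorem~4.1]{Jia26},
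uniform local linear convergence is decidable too.
Corollary~\ref{cor:undec} shows that uniformity is essential to any
characterization of that kind.

Allowing irrational constants in a criterion does not help. The entries of
$(b_N,C_N)$ are polynomials in $N^{\pm1}$ and $8^{\pm N}$, so every real
polynomial in these entries has constant sign for large $N$. As $W$ is neither
finite nor cofinite, the set of $(b,C)$ for which PDHG converges linearly from
the origin is not semialgebraic.

\subsection{No computable bound on the rate}

For $\tau=\sigma<1$ and a strictly complementary limit, let $\rho_\star$ be the
largest modulus of an eigenvalue of $\D R(z_\infty)$ different from one. By
\cite[Lemma~5.2 and Theorem~5.6]{Jia26}, $\rho_\star<1$ and $\rho_\star$ bounds
the asymptotic rate. The same results show that the eigenvalue one is
semisimple, and that its eigenspace is the tangent space of the KKT set. Thus
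$\rho_\star$ can be computed once the limit is known. It cannot be bounded in
advance.

\begin{corollary}\label{cor:nobound}
Fix a rational $\tau=\sigma\in(0,1]$. Consider the rational data $(b,C)$ for
which PDHG started at the origin has a strictly complementary limit. There is
no computable function $\Gamma=\Gamma(b,C)$, with positive integer values on
all rational data, such that any one of the following bounds holds for all the
data considered:
\begin{enumerate}[label=(\alph*)]
\item $\|z_k-z_\infty\|\le\Gamma(1-1/\Gamma)^k$ for all $k\ge\Gamma$;
\item $\lambda_{\min}(X_\infty+S_\infty)\ge1/\Gamma$;
\item $\rho_\star\le1-1/\Gamma$, where $\tau<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We show that each bound would make the complement of $W$ recursively
enumerable, and hence make $W$ decidable. Finitely many $N$ may be ignored. The
iterates can be computed to any precision.

(a) For the data $(b_N,C_N)$, search for $j>k\ge\Gamma$ with
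$\|z_k-z_j\|>2\Gamma(1-1/\Gamma)^k$. If $N\in W$, the bound rules out such a
pair. If $N\notin W$, such a pair exists by Theorem~\ref{thm:main}(b).

For (b) and (c), undo the scaling by $N\varepsilon^{-2}$, which is computable
and does not change $\rho_\star$. Put $d_N=\|z_\infty-z_\circ\|$, so that
$d_N=0$ for $N\notin W$. It suffices to find a computable $\delta_N>0$ with
$d_N\ge\delta_N$ for $N\in W$. Indeed, Proposition~\ref{prop:known}(b) then
shows that $N\notin W$ exactly when $L\|z_k-z_\circ\|<\delta_N$ for some $k$.
Here and below, constants independent of $N$ may be taken rational.

(b) The matrix $X+S$ is singular at $z_\circ$, so
$\lambda_{\min}(X_\infty+S_\infty)\le2d_N$. This gives $\delta_N$.

(c) Let $N\in W$. By Lemma~\ref{lem:sdp} and the last step of
Section~\ref{sec:proof}, $z_\infty=z(x,x')$ with
$0<x,x'\le d_N=O(\varepsilon)$. Restrict $\D R(z_\infty)$ to the invariant
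subspace of block-diagonal points. At the matrix \eqref{eq:Zkkt}, the
derivative of $\Pi$ multiplies the $(2,1)$ parts of the first two blocks by
$1/(1+\tau\theta x')$ and $\theta x/(\tau+\theta x)$, respectively. It acts as
$\Pi_\cF$ on all other entries. So it equals $\Pi_\cF+O(d_N)$.

By \eqref{eq:exact}, $\D R(z_\infty)$ is then within $O(d_N)$ of the fixed
linear map $(h,u)\mapsto(h,\cN u)$. That map has the eigenvalue one with
multiplicity $2(1+D)>2$. For $\D R(z_\infty)$ the multiplicity is two, the
dimension of the block-diagonal KKT set. By H\"older continuity of eigenvalues
\cite[Section~VIII.1]{Bha97}, some eigenvalue different from one lies within
$O(d_N^{1/j})$ of one, where $j$ is the dimension of the space. Hence
$1-\rho_\star=O(d_N^{1/j})$, which gives $\delta_N$.
\end{proof}

For LP, estimates of the form (a) follow from Hoffman constants \cite{LY24}.
Corollary~\ref{cor:nobound} shows that they have no computable analogue for
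SDP, even among runs with a strictly complementary limit.

The result also bears on a question of \cite{KJY26}, namely whether rank
identification and linear convergence set in together. In
Theorem~\ref{thm:main}, the rank is constant after $2^N$ iterations and has the
same value in both cases. Observing it gives no information on whether a linear
regime will follow.

\section{Conclusion}\label{sec:concl}

Near the boundary of the solution set of an SDP, PDHG can carry out an
arbitrary computation, and the outcome can determine which KKT point it
selects. As a consequence, linear convergence of a run and strict
complementarity of its limit are undecidable, and the linear rate has no
computable a priori bound. Guarantees must therefore come from sufficient
conditions, as in \cite{Jia26,Kan26}, or from methods that control the
selection, as in \cite{DY26}.

These are worst-case results about exact iterations with fixed stepsizes, and
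they leave three questions open. First, the ball of starting points in
Theorem~\ref{thm:main} is small compared with the data. We do not know whether
linear convergence from \emph{every} starting point is decidable. Second, our
SDPs have multiple primal and multiple dual solutions, and the construction
says nothing about problems with a unique KKT point. Third, the dimensions $n$
and $m$ are fixed but large, and it would be interesting to know the smallest
size at which undecidability appears.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

We first place $Y$ in a rotating frame, which gives the stability properties.
We then reduce the degree to two.

\paragraph{Rotation.}
Identify $\mathbb C\times\mathbb C^d$ with $\R^{2+2d}$. For $g=(c,v)$, put
$\varrho=|c|^2-1$, and write $\bar cv=\chi+\ii\beta$ with
$\chi,\beta\in\R^d$. For a small rational $\kappa\in(0,1)$, let
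\[
F(g)=\Big((\ii-\varrho/2)c,\ \ \ii v+c\big(\kappa Y(\chi)-\ii\beta\big)\Big).
\]
Along $\dot g=F(g)$,
\begin{equation}\label{eq:rot}
\dot\varrho=-(1+\varrho)\varrho,\qquad
\dot\beta=-\big(1+\tfrac32\varrho\big)\beta,\qquad
\dot\chi=-\tfrac12\varrho\chi+(1+\varrho)\kappa Y(\chi).
\end{equation}
Let $\Delta_1=(\varrho,\beta)$. Its zero set is invariant, and on that set
$\dot\chi=\kappa Y(\chi)$ and $\dot c=\ii c$. For $|\varrho|\le1/3$, the
derivative of $\|\Delta_1\|^2$ is at most $-\|\Delta_1\|^2$. The part of the
zero set over $K$ is the compact set
$K_1=\{(c,c\chi)\mid |c|=1,\ \chi\in K\}$.

On $K_1$, up to a linear map of norm $O(\kappa)$, the Jacobian is
\[
\D F(g)\,[c\,(u_0,u)]
=c\,\big(\ii u_0-\re u_0,\ \ \ii u-\ii\im u+\ii\chi\im u_0\big).
\]
Consider the transposed system $\dot\omega=\D F(g)^\tran\omega$, and write
$\omega=c\,(u_0,u)$. Multiplication by $c$ is orthogonal, multiplication by
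$\ii$ is skew-symmetric, and $\dot c=\ii c$. So, up to terms
$O(\kappa\|\omega\|)$,
\[
\dot u_0=-2\ii u_0-\re u_0+\ii\chi^\tran\im u,\qquad
\dot u=-2\ii u-\ii\im u .
\]
In real coordinates this system is block triangular, with diagonal blocks
\[
\begin{bmatrix}-1&2\\-2&0\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}0&2\\-2&-1\end{bmatrix}.
\]
Both have trace $-1$ and determinant $4$, so both are stable, and the coupling
is bounded on $K_1$. Take a quadratic Lyapunov function for $u_0$, and add a
large multiple of one for $u$. Substituting $(u_0,u)=\bar c\omega$ gives a form
$\Lambda_1(g;\omega)$ that is smooth in $g$ and positive definite on $K_1$.
After scaling this form and fixing a small $\kappa$, we have
$\dot\Lambda_1\le-\|\omega\|^2$ on $K_1$.

\paragraph{Reduction of the degree.}
For a small rational $\lambda>0$, let $\psi(g)$ be the vector of monomials
$(\lambda g)^\nu$ in the real coordinates of $g$, with $2\le|\nu|\le\deg F$.
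Introduce a variable $m_\nu$ for each of them, and put $\Delta_2=m-\psi(g)$.
The entries of $F(g)$ and $\D\psi(g)$ are affine functions of $(g,\psi(g))$. So
there are an affine map $F_1(g,m)$ and a map $F_2(g,m)$ of degree at most two,
both with rational coefficients, such that
\begin{equation}\label{eq:F12}
F_1(g,\psi(g))=F(g),\qquad F_2(g,\psi(g))=\D\psi(g)F(g).
\end{equation}

For each $\nu$, choose an index $j$ with $\nu_j>0$, and set
$\Xi_\nu=m_\nu-\lambda g_jm_{\nu-e_j}$. Here $m_{\nu-e_j}$ means
$(\lambda g)^{\nu-e_j}$ when $|\nu|=2$. The map $\Xi$ has degree two, and
$\Xi=\Omega(g)\Delta_2$, where each entry of $\Omega(g)-I$ is zero or of the
form $-\lambda g_j$. Fix $\lambda$ so that $\|\Omega(g)-I\|\le1/2$ near $K_1$.
For a large integer $\Gamma$, define
\[
V_0=(F_1,\ F_2-\Gamma\Xi),\qquad \Delta=(\Delta_1,\Delta_2),\qquad
\pi(g,m)=\chi,\qquad \iota(\chi)=\big((1,\chi),\psi(1,\chi)\big).
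\]
By \eqref{eq:F12}, along $V_0$ we have
\[
\dot g=F(g)+O(\|\Delta_2\|),\qquad
\dot\Delta_2=-\Gamma\,\Omega(g)\Delta_2+O(\|\Delta_2\|)
\]
on bounded sets, with constants independent of $\Gamma$. Together with
\eqref{eq:rot}, this proves (a) and the first part of (b) for $V_0$, with
$\kappa Y$ in place of $Y$. Near $\widehat K$, the derivative of $\|\Delta\|^2$
is at most
\[
-\|\Delta_1\|^2+c_2\|\Delta_1\|\|\Delta_2\|+(c_2-\Gamma)\|\Delta_2\|^2,
\]
where $c_2$ is independent of $\Gamma$. For large $\Gamma$ this gives the
second part of (b).

For (c), consider $\dot\eta=\D V_0^\tran\eta$ at points of $\widehat K$, with
$\eta=(\eta_g,\eta_m)$. There $\D\Xi=\Omega\,[-\D\psi\ \ I]$. Put
$\omega=\eta_g+\D\psi^\tran\eta_m$. The terms containing $\Gamma$ cancel in
$\dot\omega$, and \eqref{eq:F12} gives $\D_gF_1+\D_mF_1\D\psi=\D F$. Hence
\[
\dot\omega=\D F^\tran\omega+O(\|\eta_m\|),\qquad
\dot\eta_m=-\Gamma\,\Omega^\tran\eta_m+O(\|\omega\|+\|\eta_m\|),
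\]
again with constants independent of $\Gamma$. The form
$\Lambda_1(g;\omega)+\|\eta_m\|^2$ is positive definite in $\eta$, and its
derivative is at most
\[
-\|\omega\|^2+c_3\|\omega\|\|\eta_m\|+(c_3-\Gamma)\|\eta_m\|^2 .
\]
For large $\Gamma$, the derivative is therefore negative definite on
$\widehat K$, and by continuity on a compact neighborhood $\cO$. A large
multiple of this form defines $G$ and proves (c) for $V_0$.

Finally, take $V=V_0/\kappa$. This replaces $\kappa Y$ by $Y$, and since
$\kappa<1$ it preserves the inequalities in (b) and (c). \qed

\end{document}
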